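# ON THE NECESSITY OF THE LEVERAGE CONDITION FOR THE ASYMPTOTIC NORMALITY OF THE LEAST ABSOLUTE DEVIATIONS ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the least absolute deviations estimator in linear regression with a fixed number of parameters, nonrandom regressors and i.i.d. errors whose density is continuous and positive at their median. When some leverages do not vanish, its limits are minimizers of a Gaussian process plus a random series. We prove that such a minimizer is never normal if the series is present and the Gaussian part is nondegenerate. Suppose that the errors have heavier tails than the normal, in the sense that $\log\Pr\{|U-u|\le1\}=o(u^2)$ as $|u|\to\infty$. Then, for every sequence of designs, the estimator is asymptotically normal under some affine normalization if and only if the maximal leverage tends to zero. Without a tail condition this equivalence fails. The proof rests on an exact formula: when the estimator is unique, its density at the true parameter is proportional to the volume of a projection of the $l_1$ ball. A related argument shows that the normalized volume of the projection of the $l_p$ ball onto any subspace is nondecreasing in $p\in[1,\infty]$.

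**Keywords:** Least absolute deviations, leverage, random series processes, projections of $l_p$ balls.

**AMS subject classification:** 62J05, 60F05, 52A40.

**1. Introduction.** Let $U,U_1,U_2,\dots$ be i.i.d. real r.v.'s with distribution function $F$ and density $f$. Throughout, $F(0)=1/2$, $f$ is continuous at $0$ and $f_0:=f(0)>0$. No moments are assumed. Fix $d\ge1$ and let $z_{n,1},\dots,z_{n,n}$ be nonrandom vectors spanning $\mathbb R^d$. We observe $Y_{n,j}=z_{n,j}'\theta_0+U_j$. A least absolute deviations (LAD) estimator is any measurable choice $\hat\theta_n$ of a minimizer of $\sum_j|Y_{n,j}-z_{n,j}'\theta|$. Put
$$a_n:=\Big(\sum_{j=1}^n z_{n,j}z_{n,j}'\Big)^{1/2},\qquad y_{n,j}:=a_n^{-1}z_{n,j},\qquad \rho(u,t):=|u-t|-|u|.$$
Then $\hat\eta_n:=a_n(\hat\theta_n-\theta_0)$ minimizes
$$G_n(\eta):=\sum_{j=1}^n\rho(U_j,y_{n,j}'\eta).\tag{1.1}$$
The number $|y_{n,j}|^2$ is the leverage of the $j$-th observation. The leverage condition is
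$$\max_{1\le j\le n}|y_{n,j}|\to0.\tag{1.2}$$

Pollard (1991), extending Bassett and Koenker (1978), showed that (1.2) implies $\hat\eta_n\xrightarrow{d}N(0,(2f_0)^{-2}I)$. Arcones (1999, Theorem 3.2) studied designs which violate (1.2). He took $d=1$, $E|U|<\infty$ and $y_{n,j}\to y_j$ with $\sum_j|y_j|<\infty$. His limit is the minimizer of a process of the form
$$G(\eta):=-g'\Sigma^{1/2}\eta+f_0\,\eta'\Sigma\eta+\sum_{j=1}^\infty\rho(U_j,y_j'\eta),\tag{1.3}$$
where $\Sigma=I-\sum_jy_jy_j'$ and $g$ is a standard normal vector independent of $\{U_j\}$. We ask whether this minimizer can still be normal when the series is present. In other words, we ask whether (1.2) is necessary for the following property.

DEFINITION 1.1. *The sequence $\hat\theta_n$ is asymptotically normal if there are nonrandom $d\times d$ matrices $A_n$ and vectors $b_n$ such that $A_n(\hat\theta_n-b_n)\xrightarrow{d}N(0,I)$.*

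For least squares with nonnormal errors of finite variance, Huber (1973) proved that (1.2) is necessary. There the limit is a sum of independent terms, and Cramér's theorem on the components of a normal law applies. The minimizer of (1.3) is not such a sum. One expects a median of a few observations to be nonnormal in general (see the counterexample in Lei, Bickel and El Karoui, 2018). However, there are designs with large leverages, and both normal and nonnormal error laws, for which the LAD estimator is exactly normal. We know of no earlier converse to Pollard's theorem.

Let
$$\beta:=\limsup_{|u|\to\infty}\,u^{-2}\log\big(1/\Pr\{|U-u|\le1\}\big)\in[0,\infty].\tag{1.4}$$
Our main result, Theorem 4.2, is that asymptotic normality is equivalent to (1.2) in each of three cases:

(i) The observations of vanishing leverage keep a positive share of the information in every direction. Nothing more is required of the errors.

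(ii) $\beta=0$. Nothing is required of the designs. This covers double exponential, logistic, Student and Cauchy errors.

(iii) $\beta<\pi f_0^2/e$ and the LAD estimator is a.s. unique. The constant $\pi/e$ cannot be replaced by any number larger than $\pi$.

The proof compares the tails of the limit with its center. In Section 2, we obtain (1.3) in any dimension and show that the limit has tails at least as heavy as those of a certain normal law. In Section 3, we bound from below its concentration near the origin. To do this, we identify the finite sample density at the origin with the volume of a projection of the $l_1$ ball. In Section 4, we show that no normal law satisfies both bounds unless the series vanishes.

Section 5 contains an application to convex geometry. Meyer and Pajor (1988) proved that normalized volumes of central sections of $l_p$ balls are nondecreasing in $p$. Barthe and Naor (2002) proved the analogue for projections onto hyperplanes. We prove it for projections onto arbitrary subspaces.

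**2. Limits along an arbitrary sequence of designs.** The letter $C$ denotes constants depending only on $F$. Symmetric matrices are ordered as quadratic forms. Let $\bar\rho(t):=E[\rho(U,t)]=\int_0^t(2F(u)-1)\,du$. Our assumptions give
$$|2F(t)-1|\le C|t|,\qquad 0\le\bar\rho(t)\le C\min(t^2,|t|),\tag{2.1}$$
and, as $t\to0$,
$$\bar\rho(t)=f_0t^2+o(t^2),\qquad E[(\rho(U,t)+t\,\mathrm{sign}\,U)^2]=o(t^2).\tag{2.2}$$
The function $\rho(u,\cdot)$ is a contraction vanishing at $0$. So, for finitely many independent r.v.'s $V_j$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$E\Big[\sup_{|\eta|\le R}\Big|\sum_j\big(\rho(V_j,y_j'\eta)-E[\rho(V_j,y_j'\eta)]\big)\Big|\Big]\le4R\Big(\sum_j|y_j|^2\Big)^{1/2}.\tag{2.3}$$
For a square summable sequence $\{y_j\}$, write $\delta_m:=(\sum_{j>m}|y_j|^2)^{1/2}$.

LEMMA 2.1. *Let $\Sigma\ge0$ and $\delta_0<\infty$. Define $G^*$ by (1.3), with independent r.v.'s $V_j$ in place of $U_j$, and assume that a.s. the series converges for all $\eta$. Suppose that, for some $m$ and some $c>0$:*

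(i) $\Sigma+\sum_{j\le m}y_jy_j'\ge4c^2I$.

(ii) *Zero is a median of $V_j$ for each $j>m$.*

*Then, for each $R>0$,*
$$\Pr\Big\{\min_{|\eta|=R}G^*(\eta)\le0\Big\}\le\frac{4\delta_m}{c}+\Pr\Big\{\frac{(1+|g|)^2}{4f_0}+2\sum_{j\le m}|V_j|\ge cR\Big\}.$$

PROOF. The first two terms of $G^*(\eta)$ add up to at least $|\Sigma^{1/2}\eta|-(1+|g|)^2/(4f_0)$. Also $\rho(v,t)\ge|t|-2|v|$. By (i),
$$|\Sigma^{1/2}\eta|+\sum_{j\le m}|y_j'\eta|\ge2c|\eta|.$$
By (ii), the terms with $j>m$ have nonnegative means. By (2.3) and Fatou's lemma, their sum is at least $-\Xi$ on $\{|\eta|\le R\}$, where $\Xi\ge0$ and $E[\Xi]\le4R\delta_m$. Markov's inequality gives $\Pr\{\Xi\ge cR\}\le4\delta_m/c$, and the claim follows. □

The next theorem is a routine extension of the limit theorem in Arcones (1999). Random series of this kind also appear in Davis, Knight and Liu (1992).

THEOREM 2.2. *Let $y_{n,j}\in\mathbb R^d$, let $G_n$ be as in (1.1) and let $\hat\eta_n$ minimize $G_n$. Suppose that:*

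(i) *$\sum_jy_{n,j}y_{n,j}'$ converges to a positive definite matrix $M$.*

(ii) *$y_{n,j}\to y_j$ for each $j$.*

(iii) $\lim_{m\to\infty}\limsup_{n\to\infty}\max_{j>m}|y_{n,j}|=0$.

*Define $G$ by (1.3) with $\Sigma:=M-\sum_jy_jy_j'$. Then $G_n$ converges weakly to $G$ for the topology of locally uniform convergence, and a.s. $G(\eta)\to\infty$ as $|\eta|\to\infty$. The sequence $\hat\eta_n$ is tight. In every weak limit $(G,\tilde\eta)$ of a subsequence of $(G_n,\hat\eta_n)$, the vector $\tilde\eta$ minimizes $G$.*

PROOF. We have $\sum_j|y_j|^2<\infty$ and $\Sigma\ge0$. By (2.1) and $|\rho(u,t)|\le|t|$, the means and the variances of the terms of
$$S(\eta):=\sum_j\rho(U_j,y_j'\eta)$$
are summable. So the series converges a.s. at the rational points. By convexity, it converges locally uniformly.

Take $m_n\to\infty$ so slowly that $\sum_{j\le m_n}|y_{n,j}-y_j|\to0$. The sum of the first $m_n$ terms of $G_n$ tends a.s. to $S$. The other terms are independent of these, and
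$$\max_{j>m_n}|y_{n,j}|\to0,\qquad\sum_{j>m_n}y_{n,j}y_{n,j}'\to\Sigma.\tag{2.4}$$
By (2.2), their sum is
$$-\eta'\sum_{j>m_n}y_{n,j}\,\mathrm{sign}\,U_j+f_0\eta'\Sigma\eta+o_P(1).$$
Lindeberg's theorem gives convergence of the finite dimensional distributions. For convex processes this implies the asserted weak convergence.

Fix $c>0$ with $4c^2$ less than the least eigenvalue of $M$. Lemma 2.1 applies for all large $m$, so $\Pr\{\min_{|\eta|=R}G(\eta)\le0\}\to0$ as $R\to\infty$. Since $G$ is convex and $G(0)=0$, it follows that $G$ tends to infinity a.s. Tightness follows too, because $|\hat\eta_n|\ge R$ implies $\min_{|\eta|=R}G_n(\eta)\le0$. Finally, the set of pairs formed by a function and one of its minimizers is closed. □

We return to the regression model. Number the observations so that $|y_{n,j}|$ is nonincreasing in $j$. Then $|y_{n,j}|^2\le d/j$, so (i) and (iii) hold, with $M=I$. Every subsequence therefore has a further subsequence along which $y_{n,j}\to y_j$ for each $j$ and $(G_n,\hat\eta_n)$ converges weakly to some $(G,\tilde\eta)$. We call $\tilde\eta$ a *limit with parameters* $\{y_j\}$. If $\Sigma$ is nonsingular, $G$ is strictly convex and the parameters determine the law of $\tilde\eta$.

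THEOREM 2.3. *Let $\tilde\eta$ be a limit with parameters $\{y_j\}$. Put $\gamma:=0$ if $\Sigma$ is nonsingular, and $\gamma:=\beta$ otherwise. Suppose that $\gamma<\infty$, and let*
$$\Lambda:=2f_0^2\,\Sigma+\gamma(I-\Sigma).$$
*Then, for each $v\in\mathbb R^d$ and each $\epsilon>0$,*
$$\liminf_{x\to\infty}x^{-2}\log\Pr\{|\tilde\eta-xv|\le\epsilon x\}\ge-v'\Lambda v.$$

PROOF. Let $D_x$ be the event that $G(xv+\zeta)>G(xv)$ for all $\zeta$ with $|\zeta|=\epsilon x$. On $D_x$, all the minimizers of $G$ lie within $\epsilon x$ of $xv$. Let $Q$ be a law for $(g,U_1,U_2,\dots)$ with finite relative entropy $\mathrm{Ent}(Q)$ with respect to the true law. Then
$$Q(D_x)\log\big(1/\Pr(D_x)\big)\le\mathrm{Ent}(Q)+\log2.\tag{2.5}$$
Put $t_j:=xy_j'v$ and $\bar g:=g-2f_0x\Sigma^{1/2}v$. We have
$$G(xv+\zeta)-G(xv)=-\bar g'\Sigma^{1/2}\zeta+f_0\zeta'\Sigma\zeta+\sum_j\rho(U_j-t_j,y_j'\zeta).\tag{2.6}$$
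We take for $Q$ a product law under which $\bar g$ is standard normal. This shift of $g$ contributes $2f_0^2x^2v'\Sigma v$ to the entropy.

Suppose first that $\Sigma$ is nonsingular. We leave the $U_j$ unchanged. By (2.1), (2.3) and dominated convergence, as $R\to\infty$,
$$E\Big[\sup_{|\eta|\le R}|S(\eta)|\Big]\le4R\delta_0+C\sum_j\min(R^2|y_j|^2,R|y_j|)=o(R^2).$$
Hence the quadratic term dominates (2.6) on $\{|\zeta|=\epsilon x\}$, and $Q(D_x)\to1$. The claim follows from (2.5).

Suppose now that $\beta<\infty$. Fix $m$ with $16\delta_m<1$. For $j\le m$, condition $U_j$ on $|U_j-t_j|\le1$. By (1.4), this is possible for large $x$, and it contributes at most $\beta t_j^2+o(x^2)$ to the entropy. For $j>m$, give $U_j$ the average of its conditional laws on $(-\infty,t_j]$ and on $(t_j,\infty)$. This contributes
$$-\tfrac12\log\big(4F(t_j)(1-F(t_j))\big)\le Ct_j^2,$$
where the bound follows from (2.1) for small $|t_j|$ and from $\beta<\infty$ otherwise. Thus
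$$\limsup_{x\to\infty}x^{-2}\mathrm{Ent}(Q)\le v'\big(2f_0^2\Sigma+\beta(I-\Sigma)\big)v+C\delta_m^2|v|^2.$$
Under $Q$, Lemma 2.1 applies to (2.6) with $V_j=U_j-t_j$, $c=1/4$ and $R=\epsilon x$. It gives $\liminf_xQ(D_x)\ge1-16\delta_m$. We apply (2.5) and let $m\to\infty$. □

**3. The density at the true parameter.** Consider first a single design $y_1,\dots,y_n$ with $n>d$ and $\sum_jy_jy_j'=I$. Let $X$ be the matrix with rows $y_j'$. Let $H\subset\mathbb R^n$ be the orthogonal complement of its columns, and let $P$ be the orthogonal projection onto $H$. We write $B_p^n$ for the unit ball of $l_p^n$.

Call the design *regular* if $\eta\mapsto\|u-X\eta\|_1$ has a unique minimizer $\hat\eta(u)$ for Lebesgue almost every $u$. The exceptional $u$ form a cone, and $f$ is positive near $0$. So regularity is equivalent to the a.s. uniqueness of the LAD estimator.

Regular designs are dense. Indeed, the minimizers form a bounded convex union of faces of the arrangement of hyperplanes $\{y_j'\eta=u_j\}$. If there are two minimizers, this union contains an edge. The objective has slope zero along that edge. Hence
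$$\sum_{j\notin h}\pm\det(y_h,y_j)=0$$
for some signs and some set $h$ of $d-1$ indices, where $y_h:=(y_i)_{i\in h}$. These are finitely many nontrivial polynomial equations in the design. Renormalizing a design does not affect its regularity.

THEOREM 3.1. *Suppose that the design is regular, and let*
$$\kappa:=\frac{\mathrm{vol}_{n-d}(PB_1^n)}{\mathrm{vol}_{n-d}(B_1^{n-d})}.$$
*Then $\hat\eta(U_1,\dots,U_n)$ has a density $p$, continuous at $0$, such that:*

(i) $p(0)=f_0^d\,\kappa$.

(ii) *$p(\eta)\ge\kappa\,(1-C|\eta|^2)\inf_{|t|\le|\eta|}f(t)^d$ for each $\eta$.*

(iii) $e^{-d/2}\le\kappa\le1$.

PROOF. Let $\mathcal V$ be the set of pairs $(h,s)$ such that $h$ is a set of $d$ indices with $\det y_h\ne0$, $s\in\{-1,1\}^{h^c}$, and
$$\sum_{j\notin h}s_jy_j\in\Big\{\sum_{j\in h}t_jy_j:\ |t_j|\le1\Big\}.$$
Let $\eta_h$ solve $y_j'\eta=U_j$, $j\in h$. Almost surely, the other residuals at $\eta_h$ are nonzero. If $s$ is their sign vector, the subgradient criterion says that $\eta_h$ is a minimizer exactly when $(h,s)\in\mathcal V$. Some $\eta_h$ is a minimizer, and by regularity only one is. This gives the formula of Koenker and Bassett (1978):
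$$p(\eta)=\sum_{(h,s)\in\mathcal V}|\det y_h|\prod_{j\in h}f(y_j'\eta)\prod_{j\notin h}\frac{1+s_jb_j}{2},\qquad b_j:=1-2F(y_j'\eta).\tag{3.1}$$
In particular, $p(0)=f_0^d\kappa^*$, where $\kappa^*:=2^{d-n}\sum_{\mathcal V}|\det y_h|$ does not depend on $f$.

To evaluate $\kappa^*$, write $u=x+X\xi$ with $x\in H$ and $\xi\in\mathbb R^d$. Then $\hat\eta(u)=\hat\eta(x)+\xi$. With $r(x):=x-X\hat\eta(x)$, another version of the density is therefore
$$\eta\mapsto\int_H\prod_{j=1}^nf\big(r_j(x)+y_j'\eta\big)\,dx.\tag{3.2}$$
For $f(t)=e^{-2|t|}$ both versions are continuous, so they agree at $0$. Now $\|r(x)\|_1$ is the norm on $H$ with unit ball $PB_1^n$. Hence
$$\kappa^*=\int_He^{-2\|r(x)\|_1}\,dx=2^{d-n}(n-d)!\,\mathrm{vol}_{n-d}(PB_1^n)=\kappa,\tag{3.3}$$
which proves (i).

The set $\mathcal V$ is invariant under $s\mapsto-s$. By the inequality of the means and (2.1),
$$\frac12\prod_{j\notin h}(1+s_jb_j)+\frac12\prod_{j\notin h}(1-s_jb_j)\ge\prod_{j\notin h}(1-b_j^2)^{1/2}\ge1-\sum_jb_j^2\ge1-C|\eta|^2.$$
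Since $|y_j'\eta|\le|\eta|$, (3.1) gives (ii).

For standard normal errors, (3.1) and (3.2) are again continuous. Comparing them at $0$ gives
$$\kappa=E\big[\exp(-|\hat\eta(W)|^2/2)\big]\le1,\tag{3.4}$$
where $W$ is standard normal in $H$. The lower bound in (iii) is obtained after Lemma 3.2. □

Thus the error law enters the density at the true parameter only through $f_0$. We may therefore compute with double exponential errors, for which LAD is the maximum likelihood estimator.

Let $X$ now be any $N\times d$ matrix of rank $d$, with rows $x_j'$, and define $H$ and $P$ as before. Let $V_1,\dots,V_N$ be independent with densities $f_1,\dots,f_N$, each of which is centered normal or centered double exponential. Put
$$L(\eta):=\prod_{j=1}^Nf_j(V_j-x_j'\eta),\qquad K:=E\bigg[\frac{\sup_\eta L(\eta)}{\int L(\eta)\,d\eta}\bigg].$$
Expressions of this form are used for Pickands' constants by Dieker and Yakir (2014). The ratio does not change when a vector $X\xi$ is added to $(V_j)$. Integrating first over $\xi$, we get
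$$K=\det(X'X)^{1/2}\int_H\sup\Big\{\prod_jf_j(u_j):\ Pu=x\Big\}\,dx.\tag{3.5}$$
By (3.3), $K=\kappa$ when $X'X=I$ and each $f_j(t)=e^{-2|t|}$.

LEMMA 3.2. (i) *Deleting observations, while keeping the rank equal to $d$, does not increase $K$.*

(ii) *If each $f_j(t)$ is either $e^{-\pi t^2}$ or $\sqrt e\,\exp(-2\sqrt e\,|t|)$, then $K\ge\det(X'X)^{1/2}$.*

PROOF. We may assume that the first $d$ rows are kept and form an invertible matrix $X_0$. Each $u\in\mathbb R^N$ is uniquely $w+X\xi$ with $w_1=\dots=w_d=0$. As in (3.5),
$$K=|\det X_0|\int\sup_\eta\prod_{j=1}^Nf_j(w_j-x_j'\eta)\,dw_{d+1}\cdots dw_N.$$
Moving the integral over $w_N$ inside the supremum can only decrease this expression. The result is the value of $K$ for the first $N-1$ observations. This proves (i).

For (ii) we use the reverse Brascamp–Lieb inequality of Barthe (1998). It states that if $v_j$ are unit vectors of $H$, $c_j>0$ and $\sum_jc_jv_jv_j'$ is the identity of $H$, then for integrable $g_j\ge0$,
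$$\int_H\sup\Big\{\prod_jg_j(t_j)^{c_j}:\ \sum_jc_jt_jv_j=x\Big\}\,dx\ge\prod_j\Big(\int g_j\Big)^{c_j}.$$
Let $e_j$ be the canonical basis of $\mathbb R^N$ and put $c_j:=|Pe_j|^2$. If $c_j=0$, we take $u_j=0$ in (3.5), which gives a factor $f_j(0)\ge1$. For the other indices, take $v_j=c_j^{-1/2}Pe_j$ and $g_j(t)=f_j(c_j^{1/2}t)^{1/c_j}$. The factor $(\int g_j)^{c_j}$ equals $1$ for the normal density. For the double exponential density it equals $(e^{1-c_j}c_j^{c_j})^{1/2}$, which is at least $1$ because $c\log c\ge c-1$. □

Dividing $V_j$ and $x_j$ by the same positive constant does not change $K$. Dividing all of them by $\sqrt e$, we obtain $\kappa\ge e^{-d/2}$, which completes Theorem 3.1. As a bound on volumes this is known (see Barthe, 2001). We need a version in which the observations of vanishing leverage receive their exact constant $2/\pi$ instead of $1/e$.

THEOREM 3.3. *Let $\tilde\eta$ be a limit with parameters $\{y_j\}$. Suppose that $\Sigma$ is nonsingular or that the designs are regular. Then*
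$$\liminf_{r\to0}\frac{\Pr\{|\tilde\eta|\le r\}}{\mathrm{vol}_d(rB_2^d)}\ge f_0^d\,\det\Big(\frac2\pi\,\Sigma+\frac1e\,(I-\Sigma)\Big)^{1/2}.$$

PROOF. If $\Sigma$ is nonsingular, we can replace the designs by nearby regular ones with the same parameters. By Theorem 2.2, this does not change the law of $\tilde\eta$. So we assume that the designs are regular, and we denote their constants by $\kappa_n$. By Theorem 3.1 (ii) and the portmanteau theorem for closed balls, the left side is at least $f_0^d\liminf_n\kappa_n$.

The numbers $\kappa_n$ do not depend on $f$, so from now on we take $f(t)=e^{-2|t|}$. Fix $m$ such that $\Sigma+\sum_{j\le m}y_jy_j'$ is nonsingular. Delete the observations with $m<j\le m_n$, where $m_n$ is as in (2.4). Let $G_n^{(m)}$ be the resulting process. By Lemma 3.2 (i), for large $n$,
$$\kappa_n\ge E[\Psi(G_n^{(m)})],\qquad\text{where }\ \Psi(\phi):=\frac{\sup e^{-2\phi}}{\int e^{-2\phi}}.$$
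By Theorem 2.2, $G_n^{(m)}$ converges weakly to the process $G^{(m)}$ obtained from (1.3) by keeping $\Sigma$ and the first $m$ terms of the series.

Suppose that convex functions converge locally uniformly to a function tending to infinity. Then they eventually have a common minorant $a|\eta|-b$ with $a>0$, so their values of $\Psi$ converge. Fatou's lemma now gives
$$\liminf_n\kappa_n\ge E[\Psi(G^{(m)})].$$
Since $f_0=1$ here, $2G^{(m)}(\eta)$ differs by a term free of $\eta$ from
$$\pi\Big|\frac g{\sqrt{2\pi}}-\sqrt{\frac2\pi}\,\Sigma^{1/2}\eta\Big|^2+\sum_{j\le m}2\sqrt e\,\Big|\frac{U_j}{\sqrt e}-\frac{y_j'\eta}{\sqrt e}\Big|.$$
The coordinates of $g/\sqrt{2\pi}$ and the r.v.'s $U_j/\sqrt e$ have the two densities in Lemma 3.2 (ii). So $E[\Psi(G^{(m)})]$ is the constant $K$ of a model with $d+m$ observations, for which
$$X'X=\frac2\pi\,\Sigma+\frac1e\sum_{j\le m}y_jy_j'.$$
We apply Lemma 3.2 (ii) and let $m\to\infty$. □

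**4. Necessity of the leverage condition.** We first answer the question for the minimizer of (1.3).

THEOREM 4.1. *Let $\tilde\eta$ be a limit with parameters $\{y_j\}$. Suppose that one of the following holds:*

(i) *$\Sigma$ is nonsingular.*

(ii) $\beta=0$.

(iii) *$\beta<\pi f_0^2/e$ and the designs are regular.*

*Then $\tilde\eta$ is not concentrated on an affine hyperplane. It is normal if and only if $y_j=0$ for every $j$.*

PROOF. In the three cases, the constant $\gamma$ of Theorem 2.3 satisfies $\gamma<\pi f_0^2/e$. Given a hyperplane, apply that theorem with $v$ a unit normal to it and $\epsilon=1/2$. For large $x$, the ball in the theorem misses the hyperplane and has positive probability. This proves the first assertion.

If all the $y_j$ vanish, then $\tilde\eta=g/(2f_0)$. Conversely, suppose that $\tilde\eta$ is normal, with density
$$\pi^{-d/2}(\det A)^{1/2}\exp\big(-(\eta-b)'A(\eta-b)\big),\qquad A>0.$$
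Theorem 2.3 gives $\min_{|w-v|\le\epsilon}w'Aw\le v'\Lambda v$ for all $v$ and $\epsilon$. Hence $A\le\Lambda$.

In case (ii) we have $\Lambda=2f_0^2\Sigma$, so $\Sigma$ must be nonsingular. Thus Theorem 3.3 applies in all three cases. The density of $\tilde\eta$ is at most $\pi^{-d/2}(\det\Lambda)^{1/2}$. If $\sigma_1,\dots,\sigma_d\in[0,1]$ are the eigenvalues of $\Sigma$, we conclude that
$$\prod_{i=1}^d\Big(\frac2\pi\sigma_i+\frac1e(1-\sigma_i)\Big)\le\prod_{i=1}^d\Big(\frac2\pi\sigma_i+\frac\gamma{\pi f_0^2}(1-\sigma_i)\Big).$$
Each factor on the left is positive and at least the corresponding factor on the right. It is strictly larger unless $\sigma_i=1$. So $\Sigma=I$, that is, all the $y_j$ vanish. □

THEOREM 4.2. *In the model of Section 1, suppose that one of the following holds:*

(i) *With $\lambda_{\min}$ denoting the least eigenvalue,*
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\lambda_{\min}\Big(\sum_{j:\,|y_{n,j}|\le\epsilon}y_{n,j}y_{n,j}'\Big)>0.$$

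(ii) $\beta=0$.

(iii) *$\beta<\pi f_0^2/e$ and, for each $n$, the LAD estimator is a.s. unique.*

*Then $\hat\theta_n$ is asymptotically normal if and only if $\max_j|y_{n,j}|\to0$.*

PROOF. Under (1.2), every limit is $g/(2f_0)$, which is Pollard's theorem. If (1.2) fails, there is a limit $\tilde\eta$ with $y_1\ne0$. When $\epsilon$ is not one of the numbers $|y_j|$, the matrix in (i) converges along the corresponding subsequence to $I-\sum_{|y_j|>\epsilon}y_jy_j'$. So (i) implies that $\Sigma$ is nonsingular. By Theorem 4.1, in each case $\tilde\eta$ is neither normal nor concentrated on a hyperplane.

We now use the convergence of types theorem (Billingsley, 1966). It states that if a sequence of random vectors and a sequence of affine images of them both converge in law, and neither limit is concentrated on a hyperplane, then the limits are invertible affine images of each other in law. Since $A_n(\hat\theta_n-b_n)$ is an affine image of $\hat\eta_n$, it cannot converge to $N(0,I)$. □

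The design at the end of Arcones (1999) satisfies (i) and violates (1.2). So its LAD limit is nonnormal for every error law considered here. Condition (iii) covers the contaminated normal law $0.9\,N(0,1)+0.1\,N(0,9)$, for which $\beta=1/18$ and $\pi f_0^2/e>0.16$.

Some hypothesis is needed, even with the usual normalization. Take $d=1$ and standard normal errors. Let $y_{n,1}=(2/\pi)^{1/2}$, $y_{n,2}=(1-2/\pi)^{1/2}$ and $y_{n,j}=0$ for $j>2$. Since $y_{n,1}>y_{n,2}$, the minimizer is unique and equals $U_1/y_{n,1}$. Its law is exactly $N(0,(2f_0)^{-2})$, although (1.2) fails. Here $\beta=\pi f_0^2$, so the constant in (iii) cannot exceed $\pi$.

In contrast with least squares, normal errors are not the only exception. Let $3F^2-2F^3$ be the standard normal distribution function. Then the median of three errors is exactly normal. The law $F$ is not normal, because $\beta=1/4$ while $\pi f_0^2=2/9$.

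We have not determined the best constant in (iii), which lies between $\pi/e$ and $\pi$. For $d=1$ it is at least $\pi/2$. In that case $\kappa=E|\sum_j\epsilon_jy_j|$ with Rademacher r.v.'s $\epsilon_j$ (Ball, 1995), so $\kappa\ge2^{-1/2}$ by Szarek (1976). This bound can be used in Theorem 3.3 when $\Sigma=0$, which is the only case not covered by Theorem 4.1 (i).

**5. An application to projections of $l_p$ balls.** Inequality (3.4) came from using an estimator under an error law for which it is not the maximum likelihood estimator. The same device, written as a change of variables in the manner of Barthe (1998), compares any two $l_p$ norms.

THEOREM 5.1. *Let $H$ be a subspace of $\mathbb R^n$ of dimension $k\ge1$, and let $P$ be the orthogonal projection onto $H$. Then*
$$\kappa_p:=\frac{\mathrm{vol}_k(PB_p^n)}{\mathrm{vol}_k(B_p^k)}$$
*is nondecreasing in $p\in[1,\infty]$. In particular, for $1\le p\le2$, the coordinate subspaces maximize the volume of the $k$-dimensional projections of $B_p^n$.*

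PROOF. By continuity, it suffices to show that $\kappa_p\le\kappa_q$ for $1<p<q<\infty$. A coordinate which vanishes on $H$ can be deleted, so we assume that there is none.

Let $f_p(t):=\exp(-|\alpha_pt|^p)$ with $\alpha_p:=2\Gamma(1+1/p)$. This is a probability density. As in (3.3),
$$\kappa_p=\int_H\sup\Big\{\prod_jf_p(u_j):\ Pu=x\Big\}\,dx.\tag{5.1}$$
Let $T$ be the odd increasing map carrying $f_p$ to $f_q$, so that $f_q(T)\,T'=f_p$. If $V$ has density $f_p$, then $|\alpha_pV|^p$ and $|\alpha_qT(V)|^q$ have gamma laws with shapes $1/p$ and $1/q$. Both are increasing functions of $|V|$, and the first law is stochastically larger. Hence $|\alpha_qT(t)|^q\le|\alpha_pt|^p$, that is,
$$0<T'\le1.\tag{5.2}$$

Let $\phi(t):=|t|^{1/(p-1)}\mathrm{sign}\,t$. Let $\chi$ be either $\phi$ or $T\circ\phi$, acting coordinatewise. The map $w\mapsto P\chi(w)$ is injective on $H$, because for $w\ne\bar w$ in $H$,
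$$\langle P\chi(w)-P\chi(\bar w),w-\bar w\rangle=\sum_j\big(\chi(w_j)-\chi(\bar w_j)\big)(w_j-\bar w_j)>0.$$
It is smooth where no coordinate vanishes. The rest of $H$ is a finite union of lower dimensional pieces on each of which the map is smooth, so its image is a null set.

Let the columns of $O$ be an orthonormal basis of $H$, and let $O_h$ consist of the rows of $O$ with indices in $h$. By the Cauchy–Binet formula, the Jacobian of the map is
$$J_\chi(w)=\sum_{|h|=k}(\det O_h)^2\prod_{j\in h}\chi'(w_j).$$
By (5.2),
$$J_{T\circ\phi}(w)\ge J_\phi(w)\prod_{j=1}^nT'(\phi(w_j)).$$
A vector $u$ minimizes the $l_p$ norm on $u+H^\perp$ exactly when $u=\phi(w)$ with $w\in H$. So $P\phi$ maps $H$ onto $H$, and the supremum in (5.1) at $x=P\phi(w)$ is attained at $\phi(w)$. For $\kappa_q$, we bound the supremum at $x=PT(\phi(w))$ from below by its value at $T(\phi(w))$. Changing variables,
$$\kappa_q\ge\int_H\prod_jf_q\big(T(\phi(w_j))\big)\,J_{T\circ\phi}(w)\,dw\ge\int_H\prod_jf_p(\phi(w_j))\,J_\phi(w)\,dw=\kappa_p.$$
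The last assertion follows from $\kappa_2=1$. □

For $k=n-1$, Theorem 5.1 is due to Barthe and Naor (2002). The inequality $\kappa_p\ge1$ for $p\ge2$ follows from Meyer and Pajor (1988), since a projection contains the corresponding section. Ivanov (2021) proved $\kappa_1\le1$ for $k=2,3$; see Nayar and Tkocz (2023) for a survey. We recall that a proof of $\kappa_1\le1$ for all $k$, by Gaussian solid angles, was posted by Ivanov in 2026. We have not been able to check that reference, and we claim no priority for this case. We have not seen the monotonicity in $p$ for general subspaces elsewhere.
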